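\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\items}{\mathcal{M}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{Simultaneous EF1 and share guarantees for many agents\\ with monotone valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a share guarantee must be given up in order to also have envy-freeness up to one item (EF1)? We show that almost nothing is lost if the number $n$ of agents is large and the guarantee is local, even for arbitrary monotone valuations. Suppose that the items are split into $O(n)$ blocks, each made of a bounded number of lots. Suppose that every agent, on her own, can form $(1+\gamma)n$ disjoint acceptable bundles, each from the lots of one block. Then, for fixed $\gamma>0$ and large $n$, some EF1 allocation is acceptable to all agents.

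We derive two consequences, for fixed $\varepsilon>0$ and sufficiently large $n$. For monotone valuations, EF1 is compatible with the $(\frac1e-\varepsilon)$-quantile of a random bundle of density $\frac{1-\varepsilon}{n}$. The constant $\frac1e$ is optimal. For submodular valuations, EF1 is compatible with $\frac12-\varepsilon$ of the maximin share (MMS), except for agents who have between $(1-\varepsilon)n$ and $n$ items worth more than half their MMS. Those agents get $\frac12-\varepsilon$ of their MMS for $\lceil(1+\varepsilon)n\rceil$ parts. As items become small the ratio approaches $1-\frac1e$, which is optimal for polynomially many queries. Our algorithm makes polynomially many comparison queries, but its running time is exponential in $n$.
\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided among $n$ equally entitled agents. Agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. A \emph{partial allocation} gives the agents disjoint bundles $A_1,\dots,A_n$, and it is an \emph{allocation} if these cover $\items$. We seek allocations that meet a comparison-based criterion and a share-based criterion together.

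\begin{definition}
A (partial) allocation is \emph{EF1} if for all $i,j$ with $A_j\ne\emptyset$, some $e\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{e\})$.
\end{definition}

\begin{definition}
The \emph{maximin share for $d$ parts}, $\MMS_i(d)$, is the maximum of $\min_j v_i(B_j)$ over partitions $B_1,\dots,B_d$ of $\items$. We write $\MMS_i$ for $\MMS_i(n)$.

A \emph{random bundle of density $p$} contains each item independently with probability $p$. For such a bundle $X$, the \emph{$q$-quantile share} $Q_i(q,p)$ is the least $\tau$ with $\Pr[v_i(X)\le\tau]\ge q$.
\end{definition}

Feige and Fine~\cite{FF} proved that for submodular valuations, EF1 is compatible with $0.142$-MMS. This is far below what is known without EF1, and it is natural to ask whether the loss is inherent. We give a general way of obtaining EF1 with almost no loss. It makes no assumption on the valuations beyond monotonicity. It requires instead that the share have a local certificate.

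\begin{definition}
A \emph{block structure} partitions $\items$ into $N$ \emph{blocks}, and each block into $r$ \emph{lots}. A lot may contain any number of items, or none. A \emph{package} is a nonempty set of items that is a union of lots of one block.
\end{definition}

\begin{theorem}\label{thm:main}
Consider $n$ agents with monotone valuations, thresholds $\tau_i\ge0$, a block structure, and $0<\gamma\le1$ such that
\begin{equation}\label{eq:size}
\gamma^4n^2>162\,r^{2r+2}N\ln n .
\end{equation}
Suppose that every agent $i$ with $\tau_i>0$ has $(1+\gamma)n$ or more pairwise disjoint packages, each of value at least $\tau_i$. Then there is an EF1 allocation with $v_i(A_i)\ge\tau_i$ for all $i$.
\end{theorem}

Condition~\eqref{eq:size} holds for large $n$ if $r$ and $\gamma$ are fixed and $N=O(n)$. The hypothesis concerns one agent at a time: she must be able to serve $(1+\gamma)n$ copies of herself. Packages of different agents may overlap arbitrarily, and the thresholds are met in full.

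The hypothesis may look restrictive, but a \emph{random} block structure satisfies it for shares of interest. This gives the next two theorems, whose statements do not mention blocks.

\begin{theorem}\label{thm:quantile}
For every $0<\varepsilon\le\frac1{10}$ and all sufficiently large $n$, every instance with monotone valuations has an EF1 allocation in which every agent gets at least $Q_i\bigl(\frac1e-\varepsilon,\frac{1-\varepsilon}{n}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:sub}
For every $0<\varepsilon\le\frac1{10}$ and all sufficiently large $n$, every instance with monotone valuations has an EF1 allocation in which every agent $i$ whose valuation is submodular gets at least each of the following.
\begin{enumerate}
\item[(a)] $(\frac12-\varepsilon)\MMS_i$, unless the number of items that she values above $\frac12\MMS_i$ is strictly between $(1-\varepsilon)n$ and $n$.
\item[(b)] $(\frac12-\varepsilon)\MMS_i(\lceil(1+\varepsilon)n\rceil)$.
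\item[(c)] $\bigl((1-\delta)(1-\frac1e)-\varepsilon\bigr)\MMS_i$, if she values no item above $\delta\cdot\MMS_i$.
\end{enumerate}
\end{theorem}

The required size of $n$ depends only on $\varepsilon$. One allocation satisfies both theorems. For fixed $\varepsilon$, it can be found with probability $1-o(1)$ using polynomially many queries that ask an agent to compare two (possibly overlapping) sets. The running time is polynomial in $m$ and exponential in $n$.

\subsection{Some related work}

A valuation is \emph{submodular} if the marginal value $v(e\mid S)=v(S\cup\{e\})-v(S)$ does not increase as $S$ grows. Table~\ref{tab} compares our bounds with the best earlier ones that we know of.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|l|}
\hline
& earlier, with EF1 & earlier, without EF1 & here, with EF1\\
\hline\hline
MMS ratio, submodular & $0.142$ \cite{FF} & $\frac{10}{27}$ \cite{BF} & $\frac12-\varepsilon$\\
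\hline
same, with small items & $0.2219-\varepsilon$ \cite{FF} & $1-\frac1e-\varepsilon$ \cite{CKKM} & $1-\frac1e-\varepsilon$\\
\hline
quantile density, monotone & none & $c/n$, small $c$ \cite{JMR} & $(1-\varepsilon)/n$\\
\hline
\end{tabular}
\caption{The last column and the entry $0.2219-\varepsilon$ need large $n$. The entry $\frac12-\varepsilon$ has the exception stated in Theorem~\ref{thm:sub}(a).}
\label{tab}
\end{table}

For general monotone valuations no positive fraction of the MMS can be guaranteed. Babichenko, Feldman, Holzman and Narayan~\cite{BFHN} introduced quantile shares for this reason. They showed that a constant quantile at density $\frac1n$ is feasible if a rainbow version of the Erd\H{o}s matching conjecture holds. Jain, Mizgerd and Ravichandran~\cite{JMR} proved an unconditional result for all $n$, at density $\frac cn$ for a small constant $c$. Neither result includes EF1. The residual maximin share is compatible with EF1 for all monotone valuations, but it can be as low as $\frac1n$-MMS for submodular ones~\cite{AFMMR}.

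Two of our constants cannot be improved.

\begin{example}[\cite{BFHN}]
Let there be $n-1$ items, each of positive value to all agents. Some agent gets nothing. A random bundle of density $\frac{1-\varepsilon}n$ is empty with probability tending to $e^{-(1-\varepsilon)}$. Hence $\frac1e$ in Theorem~\ref{thm:quantile} cannot be replaced by a larger constant, even without EF1.
\end{example}

Likewise, Mirrokni, Schapira and Vondr\'ak~\cite{MSV} give instances with identical submodular valuations, arbitrarily small items, and a hidden partition into $n$ parts of equal value. With polynomially many value queries, one cannot exceed a $1-(1-\frac1n)^n+o(1)$ fraction of the welfare of that partition. So $1-\frac1e$ in Theorem~\ref{thm:sub}(c) is optimal for algorithms that make polynomially many queries, again even without EF1.

\subsection{Overview of our proof}

Suppose that we offer the agents more than $n$ disjoint packages. Packages in high demand can be trimmed until each agent takes a different one. The result is EF1, and no agent envies a package that is left \emph{unsold}. So it suffices to find an offer in which, for every agent, some acceptable package is unsold.

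An arbitrary offer will not do. The unsold packages tend to be the least attractive ones, and they may all be unacceptable to agent $i$. This also limits the approach of~\cite{FF}, which gives each agent a guarantee against arbitrary behavior of the others. Here the offer has to be adapted to the demand of all agents.

\subsection{Key ideas in our proofs}

{\bf Key idea 1.} We assign a fictitious seller to each block. She chooses how to divide it into packages, and wants to sell as many as possible. Only $n$ packages can be sold. Hence, in a Nash equilibrium, no way of dividing an average block sells more than about $n/N$ packages. But agent $i$ can divide an average block into $(1+\gamma)n/N$ acceptable packages. So whenever a seller divides her block as $i$ would, some acceptable packages are expected to be unsold. We make every seller act at random with a small probability. The expected number of unsold acceptable packages is then linear in $n$, for all agents at once.

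{\bf Key idea 2.} We need a single offer that works for all agents. The sellers randomize independently, so a bounded difference property would suffice. Envy cycle elimination does not have this property. We therefore do the trimming by a stable matching, where adding or removing one package changes the status of at most one other package.

{\bf Key idea 3.} It remains to show that a random block contains many disjoint acceptable packages. By linear programming duality and the R\"odl nibble, it suffices to find \emph{one} cheap acceptable package under arbitrary prices, while avoiding a few forbidden pairs of lots. For quantile shares a random package works. For submodular valuations a greedy one does.

\subsection{Discussion}

Some slack is necessary in Theorem~\ref{thm:main}, even without EF1.

\begin{example}
There are $n/2$ blocks, each a $2\times2$ grid of items. One agent accepts only bundles that contain a column, and the others accept only bundles that contain a row. Every agent has $n$ disjoint acceptable packages. However, any column leaves only $n-2$ rows intact.
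\end{example}

Our results have several limitations. The required $n$ is very large. For small $n$, and for the exceptional agents of Theorem~\ref{thm:sub}(a), we do not recover the guarantee of~\cite{FF}. We also do not obtain their stronger envy notion, EFL, or their polynomial running time. We do not know whether Theorem~\ref{thm:quantile} holds at density exactly $\frac1n$.

\subsection{Additional related work}

For additive valuations, EF1 is compatible with $\frac23$-MMS~\cite{AR}, and with the MMS for about $1.618n$ parts~\cite{HP}. Without EF1, the additive MMS ratio tends to $1$ as $n$ grows~\cite{LLTWZ}.

Several of our tools are borrowed. Trimming so that an untouched piece certifies a guarantee is familiar from cake cutting~\cite{AM} and from EFX with donations~\cite{CGH}. Our version is a matching market with discrete prices~\cite{GS,CK}, and Lemma~\ref{lem:lipschitz} uses the standard alternating path argument for such markets. The random deviations are Selten's trembles~\cite{Sel}. The route from small deviation inequalities through fractional matchings to matchings appears in~\cite{AFHRRS}. The $\frac12$ case of Lemma~\ref{lem:greedy} adapts the Greedy+Max analysis for submodular knapsack~\cite{YZA}.

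\section{Preliminaries}\label{sec:prelim}

\subsection{Allocations and valuations}

\begin{proposition}[Envy cycle elimination~\cite{LMMS}]\label{prop:ece}
For monotone valuations, every EF1 partial allocation can be turned into an EF1 allocation in which no agent is worse off, using polynomially many comparison queries.
\end{proposition}

\begin{lemma}[\cite{FF}]\label{lem:minorant}
Let $v$ be a submodular valuation and $B_1,\dots,B_k$ disjoint sets. There is a submodular valuation $v'\le v$ that is additive on each $B_j$ and has $v'(B_j)=v(B_j)$.
\end{lemma}

We also use the standard fact that if $v$ is submodular and $X$ contains each item of $B\setminus Y$ with probability at least $p$, then $\E[v(X\cup Y)]-v(Y)\ge p\,(v(B\cup Y)-v(Y))$. We write $x_+=\max\{x,0\}$.

\subsection{Probabilistic and combinatorial tools}

McDiarmid's inequality~\cite{McD} states that if $Y$ is a function of $N$ independent variables, and changing one of them changes $Y$ by at most $c$, then $\Pr[Y\le\E Y-\lambda]\le\exp(-2\lambda^2/(Nc^2))$.

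\begin{proposition}[Negative association~\cite{DR}]\label{prop:na}
Place items independently into boxes. Let $f_1,\dots,f_N\in[0,c]$ be nondecreasing functions of the contents of pairwise disjoint sets of boxes. Then $\mathrm{Cov}(f_1,f_2)\le0$, and $Y=\sum_jf_j$ satisfies $\Pr[Y\le\E Y-\lambda]\le\exp(-2\lambda^2/(Nc^2))$.
\end{proposition}

\begin{theorem}[Kahn's form of the Frankl--R\"odl--Pippenger theorem~\cite{Kahn}]\label{thm:kahn}
For every $s$ and $\eta>0$ there is $\beta>0$ with the following property. Give nonnegative weights, of total $W$, to a family of nonempty sets of size at most $s$. Suppose that the sets containing any one point have total weight at most $1$, and those containing any two points have total weight at most $\beta$. Then the family has at least $(1-\eta)W$ pairwise disjoint members.
\end{theorem}

\begin{theorem}[Small deviations]\label{thm:dev}
Let $\xi_1,\dots,\xi_k$ be independent random variables of mean $0$. Suppose that $\xi_i$ takes the two values $-a_i$ and $b_i$, where $0<a_i\le1$ and $b_i>0$. Then $\Pr[\sum_i\xi_i<1]\ge\frac1e$.
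\end{theorem}

Feige~\cite{Fei} proved this with the constant $\frac1{13}$ and conjectured $\frac1e$. As we recall it, the conjecture was derived in 2026 preprints (by Fu et al., and by Nie and Wei) from a theorem of Vlassis and Thomas~\cite{VT}. Appendix~\ref{app} gives that argument in full. We claim no credit for it.

\section{From Offers to EF1 Allocations}

Fix an order on $\items$, and let $P[k]$ denote the first $k$ items of a package $P$. An \emph{offer} is a family $\mathcal P$ of pairwise disjoint packages. It defines a bipartite multigraph between agents and packages, with an edge $(i,P,k)$ for every agent $i$, every $P\in\mathcal P$, and $1\le k\le|P|$. This edge stands for giving $P[k]$ to $i$.

Agent $i$ prefers edges with larger $v_i(P[k])$. Package $P$ prefers edges with smaller $k$. Ties are broken by fixed orders that do not depend on the offer, and every vertex prefers any edge to being unmatched. An edge outside a matching \emph{blocks} it if both endpoints prefer that edge to their current situation. A matching with no blocking edge is \emph{stable}. Deferred acceptance~\cite{GS}, in which agents propose edges in order of preference, finds a stable matching also when there are parallel edges.

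Fix one stable matching for each offer. Call a package \emph{sold} if it is matched. Matched agents get the corresponding prefixes, and other agents get nothing.

\begin{lemma}\label{lem:ef1}
This partial allocation is EF1, and $v_i(A_i)\ge v_i(P)$ for every agent $i$ and every unsold package $P$ of the offer.
\end{lemma}

\begin{proof}
If $P$ is unsold, then since $(i,P,|P|)$ does not block, $v_i(A_i)\ge v_i(P)$. Now let $A_j=P[k]$. If $k=1$, the EF1 condition toward $j$ is trivial. Otherwise $P$ prefers $(i,P,k-1)$ to its current edge. As this edge does not block, $v_i(A_i)\ge v_i(P[k-1])$.
\end{proof}

\begin{lemma}\label{lem:lipschitz}
For any two offers $\mathcal P$ and $\mathcal P'$, at most $|\mathcal P\triangle\mathcal P'|$ packages of $\mathcal P\cap\mathcal P'$ are sold in one offer and unsold in the other.
\end{lemma}

\begin{proof}
Such a package is an endpoint $x_0$ of a maximal path $x_0,\dots,x_k$ in the symmetric difference of the two matchings. Let $e_j$ be the edge of the path between $x_{j-1}$ and $x_j$. These paths are vertex disjoint, so it suffices to show that $x_k\in\mathcal P\triangle\mathcal P'$.

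Suppose not. The inner vertices are covered by both matchings, so the entire path lies in both multigraphs. In the matching that omits $e_1$, the vertex $x_0$ is unmatched. Since $e_1$ does not block it, $k\ge2$ and $x_1$ prefers $e_2$ to $e_1$. Since $e_2$ does not block the other matching, $k\ge3$ and $x_2$ prefers $e_3$ to $e_2$. This continues indefinitely, although the path is finite.
\end{proof}

\section{Competition Between Blocks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a package \emph{acceptable} to $i$ if she values it at $\tau_i$ or more.

\paragraph{The game.} There is one seller for each block. A strategy is a partition of the $r$ lots of her block, so there are $L\le r^r$ strategies. Each seller announces a strategy. Independently for each seller, with probability $\theta=\gamma/4$, it is replaced by a uniformly random one. The parts of the realized partitions that contain items form an offer. A seller's payoff is the number of her packages that are sold.

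This finite game has a mixed Nash equilibrium. Fix one. The realized strategies of the sellers are independent. Let $u_b(\sigma)$ be the expected payoff of seller $b$ given that her realized strategy is $\sigma$, and let $u_b^*=\max_\sigma u_b(\sigma)$. In equilibrium she announces only maximizers of $u_b$, so her expected payoff is at least $(1-\theta)u_b^*$. At most $n$ packages are ever sold. Hence
\begin{equation}\label{eq:sales}
\sum_bu_b^*\le\frac n{1-\theta}\le\Bigl(1+\frac\gamma3\Bigr)n.
\end{equation}

\paragraph{Expectation.} Fix an agent $i$ with $\tau_i>0$, and let $Y_i$ count the unsold packages that are acceptable to her. Let $g_b$ of her disjoint acceptable packages lie in block $b$, so that $\sum_bg_b\ge(1+\gamma)n$. Some strategy of seller $b$ offers all these $g_b$ packages. It is realized with probability at least $\theta/L$. Given that it is, the expected number of them that are unsold is at least $(g_b-u_b^*)_+$. By~\eqref{eq:sales},
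\[
\E Y_i\ \ge\ \frac\theta L\sum_b(g_b-u_b^*)_+\ \ge\ \frac{\gamma}{4L}\cdot\frac{2\gamma n}3\ =\ \frac{\gamma^2n}{6L}.
\]

\paragraph{Concentration.} Changing one realized strategy removes at most $r$ packages and adds at most $r$. By Lemma~\ref{lem:lipschitz}, at most $2r$ other packages change status. So $Y_i$ changes by at most $3r$. McDiarmid's inequality and~\eqref{eq:size} give
\[
\Pr[Y_i=0]\ \le\ \exp\Bigl(-\frac{\gamma^4n^2}{162\,L^2r^2N}\Bigr)\ <\ \frac1n .
\]
Thus some offer has $Y_i>0$ for all agents with $\tau_i>0$. By Lemma~\ref{lem:ef1}, it yields an EF1 partial allocation that meets all thresholds. Proposition~\ref{prop:ece} completes it.
\end{proof}

\section{Random Blocks}\label{sec:random}

Let $t$ and $K$ be positive integers, and put $r=tK$ and $N=\lfloor n/K\rfloor$. We assume that $n$ is large enough that $K\le n/N\le1.1K$. Place each item independently into one of the $Nr$ lots, chosen uniformly. A block then holds the supply for about $K$ agents, with about $t$ lots for each. The value of a set of lots means the value of their union.

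For a valuation and a threshold $\tau>0$, let $g(\tau)$ be the largest number of disjoint packages of value at least $\tau$ in a given block. We say that a statement holds \emph{for large parameters} if it holds when $t$ is large in terms of $\varepsilon$, $K$ is large in terms of $\varepsilon$ and $t$, and $n$ is large in terms of all three. These bounds will never depend on $m$ or on the valuation.

The following lemma is our tool for bounding $g(\tau)$ from below. A set is \emph{independent} in a graph if it contains no edge. Prices are nonnegative and additive.

\begin{lemma}\label{lem:packing}
For every $s$ and $0<\eta<1$ there is $C=C(s,\eta)$ with the following property. Let $\mathcal H$ be a family of nonempty subsets of a finite set $V$, each of size at most $s$, and let $D>0$. Suppose that for all prices $c$ with $c(V)=D$, and every graph $\Gamma$ on $V$ with at most $CD$ edges, some $H\in\mathcal H$ is independent in $\Gamma$ and has $c(H)\le1$. Then $\mathcal H$ has at least $(1-2\eta)D$ pairwise disjoint members.
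\end{lemma}

\begin{proof}
Take $\beta$ from Theorem~\ref{thm:kahn}, and let $C=s^2/(\beta\eta)$. Let $W$ be the maximum total weight on $\mathcal H$ under the constraints of that theorem. It suffices to show that $W\ge(1-\eta)D$.

Suppose that $W<(1-\eta)D$. By linear programming duality, there are nonnegative numbers $y$ on points and $z$ on pairs with $y(V)+\beta\sum_fz_f=W$, such that
\[
y(H)+\sum_{f\subseteq H}z_f\ \ge\ 1\qquad\text{for all }H\in\mathcal H.
\]
Let $\Gamma$ consist of the pairs with $z_f>\eta/s^2$. It has at most $CD$ edges. Choose prices $c$ with $c(V)=D$ and $y=\frac{y(V)}D\,c$. The set $H$ given by the hypothesis has $y(H)<1-\eta$ and $\sum_{f\subseteq H}z_f\le\eta$, a contradiction.
\end{proof}

\section{A Lower Bound for Quantile Shares}

\begin{lemma}\label{lem:quantile}
Let $0<\varepsilon\le\frac1{10}$, let $v_i$ be monotone, and suppose that $\tau=Q_i(\frac1e-\varepsilon,\frac{1-\varepsilon}n)$ is positive. For large parameters, $\E g(\tau)\ge(1+\frac\varepsilon4)\frac nN$.
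\end{lemma}

\begin{proof}
Put
\[
q=\frac1e-\varepsilon,\qquad\eta=\frac\varepsilon{20},\qquad D=\Bigl(1+\frac\varepsilon2\Bigr)\frac nN,\qquad p=\frac1{(1+\eta)D}.
\]
Then $p\le1/K$ and $t/2\le rp\le t$. Call a set $S$ of lots of the block \emph{good} if $(1-\eta)rp\le|S|\le2t$ and $v_i(S)\ge\tau$. From now on, $S$ contains each lot independently with probability $p$. Let $\varphi$ be the probability that $S$ is good, given the contents of the lots.

\paragraph{Most blocks have many good sets.} By Chebyshev's inequality, the condition on $|S|$ fails with probability at most $2/(\eta^2t)\le\eta$. For a fixed $S$ that meets it, the union of its lots is a random bundle of density
\[
\frac{|S|}{Nr}\ \ge\ \frac{1-\eta}{(1+\eta)(1+\varepsilon/2)\,n}\ \ge\ \frac{1-\varepsilon}n.
\]
By monotonicity, its value is at least $\tau$ with probability at least $1-q$. So $\E\varphi\ge1-q-\eta$.

The variance of $\varphi$ is the average, over two independent choices $S$ and $S'$, of the covariance of the events that $S$ is good and that $S'$ is good. By Proposition~\ref{prop:na}, this covariance is nonpositive when $S$ and $S'$ are disjoint. Hence $\mathrm{Var}\,\varphi\le rp^2\le t/K$. For large $K$, with probability at least $1-\eta$ the block has $\varphi\ge1-q-2\eta$. Fix such a block.

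\paragraph{Some good set is cheap.} We check the hypothesis of Lemma~\ref{lem:packing} for the good sets, with $s=2t$. Let $c$ and $\Gamma$ be given. Put $\lambda=\eta/(1+\eta)$, so that $\E c(S)=1-\lambda$.

At most $1/\eta$ lots have $p\,c(\ell)>\lambda$, and $S$ contains one of them with probability at most $p/\eta$. For the other lots of positive price, apply Theorem~\ref{thm:dev} to $\xi_\ell=c(\ell)(\mathbf 1[\ell\in S]-p)/\lambda$. This gives $\Pr[c(S)\le1]\ge\frac1e-p/\eta$. Also, $S$ contains an edge of $\Gamma$ with probability at most $CDp^2\le C/K$. Thus $S$ is good, independent, and of price at most $1$ with probability at least
\[
\frac1e-(q+2\eta)-\frac1{\eta K}-\frac CK,
\]
which is positive for large $K$. So the block has $g(\tau)\ge(1-2\eta)D$. Altogether, $\E g(\tau)\ge(1-3\eta)D\ge(1+\frac\varepsilon4)\frac nN$.
\end{proof}

\section{A Lower Bound for Submodular Valuations}

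We treat two cases together. In \emph{Case A}, $\delta=\rho=\frac12$. In \emph{Case B}, $\varepsilon\le\delta\le1$ and $\rho=(1-\delta)(1-\frac1e)$. In both we assume that $0<\varepsilon\le\frac1{10}$ and $\rho>\varepsilon$.

\subsection{A deterministic condition}

\begin{lemma}\label{lem:greedy}
Let $0<\eta<1$, and let $D$ be an integer that is sufficiently large in terms of $\varepsilon$, $\eta$ and $s$. Let $u$ be a submodular valuation on a set $V$ of lots, with values in $[0,1]$. Suppose that:
\begin{enumerate}
\item[(i)] $D<|V|\le\eta sD$.
\item[(ii)] $\sum_{\ell\in V}u(\ell\mid S)\ge D\,(1-u(S)-\varepsilon/2)$ for every $S\subseteq V$ with $|S|\le s$.
\item[(iii)] $\sum_{\ell\in V}(u(\ell)-\delta)_+\le\varepsilon D/4$.
\end{enumerate}
Then $V$ has at least $(1-3\eta)D$ disjoint subsets, each of value at least $\rho-\varepsilon$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:packing} with $(1-\eta)D$ in place of $D$. Given prices and a graph $\Gamma$ as in that lemma, add $\eta D/|V|\ge1/s$ to every price. The new prices $c$ have total $D$. Call a set \emph{feasible} if it is independent and its new price is at most $1$. Feasible sets have size at most $s$. It suffices to find a feasible set of value at least $\rho-\varepsilon$. Suppose that there is none.

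Let $T$ be the $D$ most expensive lots, and let $c^*$ be the lowest price in $T$. Put
\[
R=\frac{c(V\setminus T)}D=\frac1D\sum_{\ell\in T}(1-c(\ell)).
\]
Then $0<R\le1-c^*$, and every lot outside $T$ costs at most $c^*$.

\paragraph{The greedy process.} Start with $S_0=\emptyset$, and write $y_j=c(S_j)$ and $u_j=u(S_j)$. A lot is \emph{permitted} at step $j$ if it has degree at most $\sqrt D$ in $\Gamma$ and no neighbor in $S_j$. While $y_j\le1-c^*$, add to $S_j$ a permitted lot $\ell\notin T$ that maximizes $u(\ell\mid S_j)/c(\ell)$. The bounds below show that this maximum is positive. Every $S_j$ is feasible, so $u_j<\rho-\varepsilon$. The process ends with price more than $1-c^*$.

At most $(2C+s)\sqrt D\le\varepsilon D/4$ lots are not permitted, and each has marginal value at most $1$. Let $DM_j$ be the sum of the marginal values of the permitted lots of $T$. By (ii), the permitted lots outside $T$ have total marginal value at least $D(1-u_j-\frac{3\varepsilon}4-M_j)$. Their total price is at most $RD$. Therefore
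\begin{equation}\label{eq:rate}
\frac{u_{j+1}-u_j}{y_{j+1}-y_j}\ \ge\ \frac{1-u_j-\frac{3\varepsilon}4-M_j}R.
\end{equation}

\paragraph{Case A.} Let $a(y)$ be the fraction of the lots of $T$ whose price is at most $1-y$. This function is nonincreasing, and it is positive exactly when $y\le1-c^*$. Write $a=a(y_j)$. Adding a permitted lot of price at most $1-y_j$ to $S_j$ gives a feasible set, so its marginal value is less than $\frac12-\varepsilon-u_j$. Using (iii) for the more expensive lots of $T$,
\[
M_j\ \le\ a\Bigl(\frac12-\varepsilon-u_j\Bigr)+\frac{1-a}2+\frac\varepsilon4 .
\]
So the numerator in~\eqref{eq:rate} is at least $\frac12-(1-a)(u_j+\varepsilon)\ge\frac a2$. Summing over the steps, the final value is at least
\[
\frac1{2R}\int_0^{1-c^*}a(y)\,dy\ =\ \frac1{2RD}\sum_{\ell\in T}(1-c(\ell))_+\ \ge\ \frac12,
\]
a contradiction.

\paragraph{Case B.} By (iii), $M_j\le\delta+\frac\varepsilon4$. So the numerator in~\eqref{eq:rate} is at least $G_j=1-\delta-\varepsilon-u_j$, which is positive. Hence $G_{j+1}\le G_j\,e^{-(y_{j+1}-y_j)/R}$. The final price exceeds $R$, so the final value is at least $(1-\delta-\varepsilon)(1-\frac1e)\ge\rho-\varepsilon$, a contradiction.
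\end{proof}

\subsection{Random blocks satisfy the condition}

\begin{lemma}\label{lem:sub}
Let $v_i$ be submodular, let $n\le d\le2n$, and suppose that $\MMS_i(d)=1$. Call an item \emph{large} if its value exceeds $\delta$, and let $h$ be the number of large items. Suppose that $h\le d-\varepsilon n$ in Case A, and that $h=0$ in Case B. For large parameters, $\E g(\rho-\varepsilon)\ge(1+\frac{\varepsilon^2}{10})\frac nN$.
\end{lemma}

\begin{proof}
Let $k=d-h\ge\varepsilon n$. Choose parts $B_1,\dots,B_k$ of a maximin partition that contain no large item. Apply Lemma~\ref{lem:minorant} to the submodular valuation $\min\{v_i,1\}$, and disregard all items outside these parts. We get a submodular valuation $u\le\min\{v_i,1\}$ with $u(B_j)=1$ for all $j$, $u(e)\le\delta$ for all $e$, and $\sum_eu(e)=k$. Put
\[
\eta=\frac{\varepsilon^2}{100},\qquad\kappa=\frac kN,\qquad D=\Bigl\lfloor\Bigl(1+\frac\varepsilon4\Bigr)\kappa\Bigr\rfloor,\qquad s=\Bigl\lceil\frac t{\eta\varepsilon}\Bigr\rceil,\qquad p=\frac1{Nr}.
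\]
Then $\varepsilon K\le\kappa\le3K$. For large parameters, $D\ge(1+\frac\varepsilon5)\kappa$ and $dp\le3/t\le\eta$. Let $V$ be the set of lots of the block that contain no large item. We check the conditions of Lemma~\ref{lem:greedy}.

\paragraph{Condition (i).} In expectation the block has at most $3K$ large items. By Markov's inequality, $|V|\ge(1-\frac\eta2)r$ except with probability $6/(\eta t)\le\eta$. In that case $|V|>D$, and also $|V|-s\ge(1-\eta)r$ for large $K$. The bound $|V|\le tK\le\eta sD$ always holds.

\paragraph{Condition (ii).} Condition on positions of the large items for which $|V|\ge(1-\frac\eta2)r$. Fix $S\subseteq V$ with $|S|\le s$, and condition on the contents of its lots. Each remaining item of $B_1,\dots,B_k$ falls in a given lot $\ell\in V\setminus S$ independently, with probability at least $p$.

Reveal the items of $\ell$ one part $B_j$ at a time. Since $u(B_j)=1$, each part closes in expectation at least a $p$ fraction of the gap between the current value and $1$. Thus
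\[
\E\,u(\ell\mid S)\ \ge\ \bigl(1-(1-p)^k\bigr)(1-u(S))\ \ge\ (1-\eta)\,kp\,(1-u(S)).
\]
As $rkp=\kappa$, the sum over $\ell\in V\setminus S$ has expectation at least $\kappa(1-u(S)-2\eta)$. By Proposition~\ref{prop:na}, it is at least $\kappa(1-u(S)-3\eta)$ except with probability $\exp(-2\eta^2\varepsilon^2K/t)$. There are at most $(tK+1)^s$ sets $S$. So for large $K$, this bound holds for all of them except with probability $\eta$. It implies (ii), because $\kappa\le D\le(1+\frac\varepsilon4)\kappa$ gives
\[
D\Bigl(1-u(S)-\frac\varepsilon2\Bigr)\ \le\ \kappa\Bigl(1-u(S)-\frac\varepsilon4\Bigr)\ \le\ \kappa\,(1-u(S)-3\eta).
\]

\paragraph{Condition (iii).} Let $x=\sum_{e\in\ell}u(e)$, so that $u(\ell)\le x$. Since $u(e)\le\delta$ for all items,
\[
(x-\delta)_+\ \le\ \frac1\delta\Bigl(x^2-\sum_{e\in\ell}u(e)^2\Bigr).
\]
The right side has expectation at most $(kp)^2/\delta$. Hence the sum in (iii) has expectation at most $3\kappa/(t\varepsilon)$, and (iii) fails with probability at most $12/(t\varepsilon^2)\le\eta$.

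\paragraph{Counting packages.} By Lemma~\ref{lem:greedy}, with probability at least $1-3\eta$ the lots of $V$ form $(1-3\eta)D$ disjoint packages of value at least $\rho-\varepsilon$. Every lot with a large item is a further such package, since large items occur only in Case A. The expected number of these lots is $r(1-(1-p)^h)\ge(1-\eta)h/N$. Therefore
\[
\E g(\rho-\varepsilon)\ \ge\ (1-6\eta)\,\frac{(1+\frac\varepsilon5)k+h}N\ \ge\ (1-6\eta)\Bigl(1+\frac{\varepsilon^2}5\Bigr)\frac nN\ \ge\ \Bigl(1+\frac{\varepsilon^2}{10}\Bigr)\frac nN.\qedhere
\]
\end{proof}

\section{Completing the Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:quantile} and~\ref{thm:sub}]
Let $\gamma=\varepsilon^2/80$. Choose $t$, and then $K$, large enough for Lemma~\ref{lem:quantile} with parameter $\varepsilon$ and for Lemma~\ref{lem:sub} with parameter $\varepsilon/2$. The algorithm is as follows.

\begin{enumerate}
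\item Draw a random block structure as in Section~\ref{sec:random}.
\item Let $\tau_i$ be the largest number such that agent $i$ has at least $(1+\gamma)n$ disjoint packages of value at least $\tau_i$. If there is no such number, let $\tau_i=0$.
\item Search the offers for one whose partial allocation meets all thresholds $\tau_i$.
\item Complete that partial allocation using Proposition~\ref{prop:ece}.
\end{enumerate}

Since $N\le n$, condition~\eqref{eq:size} holds for large $n$. So step 3 succeeds by the proof of Theorem~\ref{thm:main}, and the output is EF1.

Consider any one of the guarantees claimed for agent $i$, and let $\tau$ be its value. We may assume that $\tau>0$. For Theorem~\ref{thm:quantile}, we apply Lemma~\ref{lem:quantile}. For Theorem~\ref{thm:sub}(c), we scale $v_i$ and apply Case B of Lemma~\ref{lem:sub}, with $d=n$ and with $\max\{\delta,\varepsilon/2\}$ in place of $\delta$.

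For parts (a) and (b), let $d=n$ and $d=\lceil(1+\varepsilon)n\rceil$ respectively. Suppose first that at least $n$ items are worth more than $\frac12\MMS_i(d)$ to $i$. Then she holds one of them or another agent holds two, and so EF1 alone gives the guarantee. Otherwise there are at most $d-\varepsilon n$ such items (in part (a), by its assumption), and we apply Case A of Lemma~\ref{lem:sub}.

Each of these applications gives $\E g(\tau)\ge(1+2\gamma)n/N$. The variable $g(\tau)$ lies in $[0,r]$ and is nondecreasing in the contents of the lots of its block. By Proposition~\ref{prop:na}, its sum over the blocks is at least $(1+\gamma)n$, except with probability $\exp(-2\gamma^2n/r^2)$. When it is, $\tau_i\ge\tau$. A union bound over the at most $4n$ guarantees shows that all of them hold with probability $1-o(1)$.

Finally, steps 2 and 3 need only each agent's ranking of the empty set and the prefixes of packages. There are at most $2^rm$ such prefixes, and $r$ depends only on $\varepsilon$. So polynomially many comparisons suffice. The search in step 3 covers at most $r^{rN}$ offers.
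\end{proof}

\appendix
\section{Missing proof from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:dev}, following~\cite{VT}]
Order the variables so that $a_1\ge a_2\ge\cdots$. Let $E,E_0,E_1,\dots$ be independent exponential variables of mean $1$. For $A\subseteq[k]$, put
\[
Z_A=E_0+\sum_{i\in[k]\setminus A}a_iE_i-\sum_{i\in A}b_iE_i .
\]
A maximal chain $\emptyset=C_0\subset\dots\subset C_k=[k]$ defines numbers $F_j=\Pr[Z_{C_j}>0]$, which decrease from $F_0=1$. Put $F_{k+1}=0$. The \emph{chain distribution} chooses $C_j$ with probability $F_j-F_{j+1}$. We claim that the random set $\{i:\xi_i=b_i\}$ is stochastically dominated, under inclusion, by a mixture of chain distributions.

\paragraph{The claim suffices.} The sets $A$ that correspond to outcomes with $\sum_i\xi_i\ge1$ form an upward closed family. Each has $\E Z_A\le0$. Since $Z_A$ is log-concave, Gr\"unbaum's inequality $\Pr[Z_A\le\E Z_A]\ge\frac1e$ (see~\cite{LV}) gives $\Pr[Z_A>0]\le1-\frac1e$. A chain distribution gives the family probability either $0$ or $F_j$, where $C_j$ is the first member of the chain in the family. So $\Pr[\sum_i\xi_i\ge1]\le1-\frac1e$.

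\paragraph{Adding a variable.} We prove the claim by induction, the case $k=0$ being trivial. Fix a chain on $[k]$. Let variable $k+1$ have values $-a$ and $b$, and let $p=a/(a+b)$ be the probability of $b$. Put
\[
U_j=\Pr[Z_{C_j}+aE>0],\qquad L_j=\Pr[Z_{C_j}-bE>0],\qquad\sigma_j=\frac{U_j-F_j}{U_j-L_j}\in[0,1].
\]
Note that $\sigma_0=0$. Put $L_{k+1}=0$ and $\sigma_{k+1}=1$. We show below that for $0\le j\le k$,
\begin{equation}\label{eq:two}
\sigma_j\le\sigma_{j+1}\qquad\text{and}\qquad\sigma_{j+1}(L_j-L_{j+1})\ge p\,(F_j-F_{j+1}).
\end{equation}

Choose $J\in\{0,\dots,k\}$ with $\Pr[J<j]=\sigma_j$. Extend the chain by inserting $k+1$ just after $C_J$, and draw a set from the new chain distribution. This set contains $C_j$ with probability $(1-\sigma_j)U_j+\sigma_jL_j=F_j$, so its restriction to $[k]$ has the old chain distribution. It equals $C_j\cup\{k+1\}$ with probability $\sigma_{j+1}(L_j-L_{j+1})$. By~\eqref{eq:two}, given any restriction, it contains $k+1$ with probability at least $p$. This gives the induction step.

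\paragraph{Proof of~\eqref{eq:two}.} For $j=k$, memorylessness of $E_0$ gives $L_k=F_k/(1+b)\ge pF_k$, since $a\le1$.

Let $j<k$, and let the element of $C_{j+1}\setminus C_j$ have values $-a'$ and $b'$. Then $a'\ge a$. The variables $Z_{C_j}-b'E$ and $Z_{C_{j+1}}+a'E$ have the same distribution. Let $w$ be its density, which is positive and log-concave, and let $T(z)=\int_z^\infty w$. Integrating over $E$ gives
\[
\Pr[Z_{C_j}>z]=T(z)+b'w(z),\qquad\Pr[Z_{C_{j+1}}>z]=T(z)-a'w(z).
\]
Put $x=\E w(bE)/w(0)$ and $y=\E w(-aE)/w(0)$. Then $T(0)-\E T(bE)=bx\,w(0)$ and $\E T(-aE)-T(0)=ay\,w(0)$. So, in units of $w(0)$,
\begin{align*}
U_j-F_j&=ay-b'(1-y),&F_j-L_j&=bx+b'(1-x),\\
U_{j+1}-F_{j+1}&=ay+a'(1-y),&F_{j+1}-L_{j+1}&=bx-a'(1-x),\\
F_j-F_{j+1}&=a'+b',&L_j-L_{j+1}&=(a'+b')x.
\end{align*}
By log-concavity, there is a real $\lambda$ with $w(z)\le w(0)e^{\lambda z}$ for all $z$. Hence $1/x\ge1-\lambda b$ and $1/y\ge1+\lambda a$. It follows that $a/x+b/y\ge a+b$, that is, $\Delta:=ay+bx-(a+b)xy\ge0$. Expanding,
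\begin{align*}
(U_{j+1}-F_{j+1})(F_j-L_j)-(U_j-F_j)(F_{j+1}-L_{j+1})&=(a'+b')\Delta\ \ge\ 0,\\
(a+b)\,x\,(U_{j+1}-F_{j+1})-a\,(U_{j+1}-L_{j+1})&=(a'-a)\Delta\ \ge\ 0.
\end{align*}
These are the two inequalities of~\eqref{eq:two}.
\end{proof}

\end{document}
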